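\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ya}{y_{\mathrm a}}
\newcommand{\ymv}{y_{\mathrm m}}

\title{Tight Convergence Bounds for Fire Sale Games\\ with Linear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fire sale, leveraged agents sell assets, depress prices, and thereby force each other into further rounds of sales. We determine how many such rounds there can be in the fire sale games of Bertschinger et al.\ with even sales, post-sale prices, and linear price impact. If $n$ agents best-respond concurrently, starting from the state without sales, it is known that within $n/\eps$ rounds there is one in which no strategy changes by more than $\eps$. We show that, for every fixed leverage cap, the worst-case number of rounds is
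\[
\Theta\Bigl(n\cdot\min\Bigl\{\eps^{-1},\; K^{1/6}\eps^{-1/2},\; (K/n)^{1/5}\eps^{-3/5}\Bigr\}\Bigr).
\]
Here $K$ bounds the ratio between the value of the market and the smallest loss that an agent inflicts on herself by liquidating. The lower bound assumes that $K\ge 8n$ and that $n$ and $1/\eps$ exceed a constant. Thus, $n/\eps$ cannot be improved in terms of $n$ and $\eps$ alone, although each single game needs only $O(\eps^{-1/2})$ rounds. The same bounds hold for the simplified dynamics, in which agents ignore their own price impact.
\end{abstract}

\section{Introduction}

In the second week of August 2007, many quantitative equity funds suffered severe losses on several consecutive days. \citet{KL11} attribute the episode to the unwinding of similar portfolios: sales by some funds moved prices against the others, who reduced their leverage and moved prices again. Such a \emph{fire sale} proceeds in waves. Stress tests model it accordingly, by letting all institutions react to the current prices, updating the prices, and repeating. It is natural to ask how many waves can pass before the market becomes calm.

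\citet{BHKLSW} gave this process a game-theoretic foundation. In their \emph{fire sale games}, every agent chooses which fraction of her portfolio to keep, and she maximizes her equity subject to a cap on her leverage. If assets are sold at post-sale prices, then best-response dynamics started from the state without sales converge to the best equilibrium. For linear price impact, they also bound the speed. The $n$ strategies lie in $[0,1]$ and never increase, so at most $n/\eps$ rounds pass before all of them change by at most $\eps$.

This count uses nothing but monotonicity, and fire sales have much more structure. Two agents affect each other only through the assets that they share, which makes their interaction symmetric. Moreover, the reaction of a selling agent becomes stronger as prices fall. In this paper, we determine how much this structure speeds up convergence in the worst case.

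\subsection{Related Work}

The closest work is that of \citet{BHKLSW}, whose Theorem~6 contains the bound $n/\eps$. They also introduce a simplified dynamics, prove that it has the same limit as the exact one, and compare the two speeds in experiments. We are not aware of any later improvement of their bound, or of any lower bound. Their market model goes back to \citet{CS17}, who measure indirect exposures by a symmetric matrix of liquidity-weighted overlaps. This matrix is central to our analysis. Linear models of repeated deleveraging are studied by \citet{GLT15} and \citet{CL15}. Existence of equilibria in other liquidation games with leverage or capital constraints is shown by \citet{FE17} and \citet{BK23}.

For the debt networks of \citet{EN01}, \citet{BHH26} compute extremal clearing states in polynomial time. They avoid the possibly infinite fixed-point iteration by dividing it into phases in which payments are linear. Our phases are of the same kind, but the dynamics within a phase are nonlinear, and we analyze the iteration itself. For monotone polynomial systems, \citet{EY09} observe that the error of fixed-point iteration can decay as slowly as $1/t$. Their work and that of \citet{EKL10} therefore concentrate on Newton's method. Our Example~\ref{ex:tangent} is the analogue of this observation for fire sales.

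We borrow three classical ideas. A one-dimensional map that misses a quadratic tangency with the diagonal by $\delta$ needs about $\delta^{-1/2}$ iterations to pass it \citep{PM80}. The norms of the iterates of a symmetric matrix form a log-convex sequence, and our Lemma~\ref{lem:convex} is a strict version of this fact for a nonlinear iteration. Finally, we assemble overlap matrices from nonnegative rank-one terms, one for each interaction, in the manner of \citet{K87}.

\subsection{Our Contribution}

We work in the setting in which the bound $n/\eps$ was stated. Sales are even, agents receive post-sale prices, price impact is linear, and all agents update concurrently from the state without sales. The leverage cap $\lambda>1$ is an arbitrary constant. Besides $n$ and $\eps$, our bounds involve the \emph{size ratio} $K$, which compares the whole market to its smallest agent (Definition~\ref{def:K}). It is always at least $n$. Let
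\begin{equation}\label{eq:L}
L(n,K,\eps):=\min\Bigl\{\frac1\eps,\ \frac{K^{1/6}}{\eps^{1/2}},\ \frac{(K/n)^{1/5}}{\eps^{3/5}}\Bigr\}.
\end{equation}

We first show that only $O(n\cdot L(n,K,\eps))$ rounds contain a strategy change larger than $\eps$ (Section~\ref{sec:upper}). This counts all such rounds, including those that follow a period of calm. For the exact dynamics, it improves the pseudo-polynomial time to reach an $\eps$-approximate equilibrium from $n/\eps$ to $\min\{n/\eps^{3/5},\,n^{7/6}/\eps^{1/2}\}$, in both cases times a polynomial in the numeric values of the input.

Our main result is a matching lower bound (Section~\ref{sec:lower}). For all $n$ and $1/\eps$ above a constant and all $K\ge 8n$, we construct a game in which each of the first $\Omega(n\cdot L(n,K,\eps))$ rounds contains a change larger than $\eps$. None of the states visited in this time is an $\eps$-approximate equilibrium. In this range of parameters, the two bounds have the following special cases.
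\begin{center}
\begin{tabular}{l|l}
Parameters & Worst-case number of rounds\\\hline
$n$ and $K$ fixed & $\Theta(\eps^{-1/2})$\\
$K=\Theta(n)$ and $n\le\eps^{-3/5}$ & $\Theta(n^{7/6}\eps^{-1/2})$\\
$K=\Theta(n)$ and $n\ge\eps^{-3/5}$ & $\Theta(n\,\eps^{-3/5})$\\
$K\ge\max\{\eps^{-3},\,n\eps^{-2}\}$ & $\Theta(n/\eps)$
\end{tabular}
\end{center}
Both bounds apply to the exact and to the simplified dynamics. Hence, agents who anticipate their own price impact shorten the worst case by at most a constant factor.

\section{Preliminaries}

\subsection{The Model}

There are $n$ agents and finitely many assets. Agent $i$ has illiquid assets $a_i^I>0$, liabilities $l_i\ge0$, and a share $x_{ij}\ge0$ of each asset $j$, where $\sum_i x_{ij}=1$. We assume that every agent holds a positive share of some asset. Her strategy $y_i\in[0,1]$ is the fraction of her portfolio that she keeps. The price of asset $j$ is $p_j(y)=p_j^0\sum_k x_{kj}y_k$ with $p_j^0>0$. At these prices, the original portfolio of agent $i$ is worth
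\[
V_i(y)=\sum_j x_{ij}p_j(y)=(Ay)_i,\qquad\text{where}\quad A_{ik}:=\sum_j p_j^0x_{ij}x_{kj}.
\]
The \emph{overlap matrix} $A$ is symmetric and nonnegative. Agents sell at post-sale prices, which is the case $\alpha=1$ of \citet{BHKLSW}. The risky assets and the equity of agent $i$ are then
\[
a_i(y)=a_i^I+y_iV_i(y),\qquad e_i(y)=a_i^I-l_i+V_i(y).
\]
Her \emph{leverage constraint} demands that $e_i(y)>0$ and that her leverage $a_i(y)/e_i(y)$ is at most $\lambda$. She is \emph{liquid} if some strategy satisfies this constraint against $y_{-i}$. A liquid agent maximizes her equity subject to the constraint, and any other agent must play $0$.

A profile $y$ is an \emph{$\eps$-approximate equilibrium} \citep[Definition~1]{BHKLSW} if every liquid agent has leverage at most $\lambda+\eps$ and cannot gain more than $\eps$ in equity by a feasible deviation, and every other agent has $y_i\le\eps$. Leverage is defined only for positive equity.

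\begin{defn}\label{def:K}
The \emph{market value} of a game is $\sum_jp_j^0$. Its \emph{size ratio} is $\sum_jp_j^0\,/\min_iA_{ii}$.\hfill$\lhd$
\end{defn}

The entry $A_{ii}$ is the equity that agent $i$ loses by switching from $y_i=1$ to $y_i=0$. The market value is the sum of all entries of $A$, so the size ratio is at least $n$. Throughout the paper, all constants, including those in asymptotic notation, may depend on $\lambda$ and on nothing else, unless further parameters are declared fixed.

\subsection{Exact and Simplified Dynamics}

Define the \emph{weight} $w_i$ of agent $i$, a function $h$, and a constant $\Lambda$ by
\[
w_i:=\frac{\lambda l_i-(\lambda-1)a_i^I}{\lambda^2},\qquad h(s):=\frac{\lambda s}{\lambda-s},\qquad\Lambda:=\frac{\lambda^2}{(\lambda-1)^2}.
\]
On $[0,1]$, the function $h$ is smooth and convex with $h(0)=0$ and $1\le h'\le\Lambda$. Since $\lambda+h(s)=\lambda^2/(\lambda-s)$, we have
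\begin{equation}\label{eq:slack}
a_i(y)-\lambda e_i(y)=(\lambda-y_i)\bigl(w_i(\lambda+h(y_i))-V_i(y)\bigr).
\end{equation}
As $a_i(y)>0$, the leverage constraint holds if and only if this expression is at most $0$.

An exact best response is the largest strategy that satisfies the constraint. A simplified best response is the largest strategy that would satisfy it if prices stayed unchanged \citep[Proposition~4 and Lemma~2]{BHKLSW}. We treat both at once, with $\theta=1$ for the \emph{exact} and $\theta=0$ for the \emph{simplified dynamics}. Let $y^0=(1,\dots,1)$ and
\begin{equation}\label{eq:update}
y_i^{t+1}=\max\bigl\{s\in[0,1]\ :\ w_i(\lambda+h(s))\le V_i(y^t)+\theta A_{ii}(s-y_i^t)\bigr\},
\end{equation}
where $\max\emptyset:=0$. The update is monotone in $y^t$, so $y^0\ge y^1\ge\cdots$. We call $d^t:=y^t-y^{t+1}\ge0$ the \emph{step} of round $t$. An agent with $w_i\le0$ always plays $1$, and we call her \emph{passive}.

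\subsection{Games in Standard Form}

Our examples belong to a class of games with a continuous update. A game is in \emph{standard form} if every agent is passive or satisfies $A_{ii}\le w_i/2$ and $a_i^I=w_i$. Any weight $w_i>0$ can be obtained with $a_i^I=w_i$ and $l_i=(\lambda+1-1/\lambda)w_i$, and a passive agent with $l_i=0$. We specify an asset by a nonzero vector $v\ge0$ indexed by the agents. It has initial price $(\sum_kv_k)^2$ and shares $v_i/\sum_kv_k$, so it adds $vv^\top$ to $A$.

The \emph{input} of a non-passive agent is $z_i(y):=V_i(y)/w_i-\lambda$. Her constraint reads $h(y_i)\le z_i(y)$. For $\kappa\in[0,\frac12]$, let $f_\kappa(s):=h(s)-\kappa s$ on $[0,1]$. Let $\psi_\kappa:\mathbb R\to[0,1]$ be the inverse of $f_\kappa$, extended by $0$ to the left and by $1$ to the right. It is non-decreasing and has Lipschitz constant $1/(1-\kappa)\le2$.

\begin{prop}\label{prop:standard}
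In a game in standard form, every non-passive agent updates by
\begin{equation}\label{eq:psi}
y_i^{t+1}=\psi_\kappa\bigl(z_i(y^t)-\kappa y_i^t\bigr),\qquad\kappa=\theta A_{ii}/w_i.
\end{equation}
Moreover, there is a constant $c>0$ such that $y^t$ is not a $c\eps$-approximate equilibrium if $\norm{d^t}_\infty\ge\eps>0$.
\end{prop}
\begin{proof}
The inequality in \eqref{eq:update} is equivalent to $f_\kappa(s)\le z_i(y^t)-\kappa y_i^t$, which gives \eqref{eq:psi}. Now let $d_i^t\ge\eps$ and $y=y^t$. Then $y_i\ge\eps$. Since $y_i=\psi_\kappa(h(y_i)-\kappa y_i)$, the Lipschitz bound gives $h(y_i)-z_i(y)\ge\eps/2$. By \eqref{eq:slack}, we obtain $a_i(y)-\lambda e_i(y)\ge(\lambda-1)w_i\eps/2$. We also have $\lambda e_i(y)<a_i(y)\le w_i+V_i(y)\le w_i(1+\lambda+h(1))$. Hence, either $e_i(y)\le0$ or the leverage of $i$ is $\lambda+\Omega(\eps)$. For small $c$, agent $i$ violates the definition whether or not she is liquid.
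\end{proof}

Already a single asset can lead to sublinear convergence.

\begin{example}\label{ex:tangent}
Agents 1 and 2 have weight $1$, and Agent 3 is passive. The only asset is $v=(1,1,2\lambda)/\sqrt2$. Then $A_{11}=A_{22}=\frac12$ and $z_1=z_2=(y_1+y_2)/2$. Both agents play the same strategy $u^t\in(0,1]$, and \eqref{eq:psi} becomes
\[
u^t-u^{t+1}=(1+\theta)\,\frac{(u^{t+1})^2}{\lambda-u^{t+1}}.
\]
It follows that $1/u^{t+1}-1/u^t\le2/(\lambda-1)$. Thus, $u^t=\Omega(1/(t+1))$ and $\norm{d^t}_\infty=\Omega(1/(t+1)^2)$. For small $\eps$, the first $\Omega(\eps^{-1/2})$ steps of both dynamics exceed $\eps$.\hfill$\lhd$
\end{example}

\section{Convergence Speed and the Size Ratio}\label{sec:upper}

In this section, we prove the upper bound. The idea is that a fire sale cannot keep a steady pace for long. As long as the same agents are selling, the ratio between consecutive steps increases, if steps are measured in the right way. The sale therefore either dies out or escalates.

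\subsection{Phases and Energy}

Agent $i$ is \emph{active} at time $t$ if $0<y_i^t<1$. A \emph{phase} is a maximal interval of times during which the set of active agents and the set of agents playing $0$ do not change. Strategies never increase, so there are at most $2n+1$ phases.

If $i$ is active at time $t+1$, then $w_i>0$, and the inequality in \eqref{eq:update} is tight at $s=y_i^{t+1}$ and fails for larger $s$. In particular, $w_ih'(y_i^{t+1})\ge\theta A_{ii}$. Suppose that $i$ is active at times $t$ and $t+1$. Subtracting the two tight inequalities gives
\begin{equation}\label{eq:rec}
H_i^td_i^t=(Bd^{t-1})_i,\qquad\text{where}\quad H_i^t:=\frac{\lambda^2w_i}{(\lambda-y_i^t)(\lambda-y_i^{t+1})}-\theta A_{ii}
\end{equation}
and $B:=A-\theta\operatorname{diag}(A_{11},\dots,A_{nn})$. The matrix $B$ is symmetric and nonnegative. The fraction in \eqref{eq:rec} lies between $w_ih'(y_i^{t+1})$ and $\Lambda w_i$, so $0\le H_i^t\le\Lambda w_i$.

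Fix a phase with active set $U$. Round $t$ is \emph{inner} if the times $t,\dots,t+3$ belong to the phase and $d^{t+2}\ne0$. Once a step is zero, so are all later steps. Hence, the inner rounds of a phase form an interval, and all but $O(n)$ rounds with a nonzero step are inner rounds of some phase. We define the \emph{energy} and the \emph{moments} of a step by
\[
E_t:=\sum_{i\in U}H_i^t(d_i^t)^2,\qquad M_k(t):=\sum_{i\in U}w_i(d_i^t)^k.
\]

\begin{lem}\label{lem:convex}
Let $t$ be an inner round. Then $E_t,E_{t+1},E_{t+2}>0$, the number $q_t:=M_3(t)/(\lambda E_t)$ lies in $(0,1)$, and
\[
\ln E_{t+2}-2\ln E_{t+1}+\ln E_t\ge q_t.
\]
\end{lem}
\begin{proof}
The steps $d^t,d^{t+1},d^{t+2}$ are nonzero and vanish outside $U$. For $s\in\{t,t+1,t+2\}$ and $i\in U$, we have
\begin{equation}\label{eq:drop}
H_i^s-\bigl(w_ih'(y_i^{s+1})-\theta A_{ii}\bigr)=\frac{\lambda^2w_id_i^s}{(\lambda-y_i^s)(\lambda-y_i^{s+1})^2}\ge\frac{w_id_i^s}{\lambda}.
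\end{equation}
The term in parentheses is nonnegative, so $E_s>0$. By \eqref{eq:rec} and the symmetry of $B$,
\[
E_{t+1}=(d^{t+1})^\top Bd^t=(d^t)^\top Bd^{t+1}=\sum_{i\in U}H_i^{t+2}d_i^{t+2}d_i^t.
\]
Strategies do not increase, so $H_i^{t+2}\le w_ih'(y_i^{t+1})-\theta A_{ii}$. By \eqref{eq:drop}, this is at most $H_i^t-w_id_i^t/\lambda$. The Cauchy--Schwarz inequality now yields
\[
E_{t+1}^2\le E_{t+2}\sum_{i\in U}H_i^{t+2}(d_i^t)^2\le E_{t+2}E_t(1-q_t).
\]
Hence $q_t<1$, and the claim follows from $-\ln(1-q_t)\ge q_t$.
\end{proof}

A strongly convex sequence spends little time in any narrow band.

\begin{lem}\label{lem:band}
For all $X,q>0$, a phase has at most $7/\sqrt q$ inner rounds with $X\le E_t<2X$ and $q_t\ge q$.
\end{lem}
\begin{proof}
We may assume $q<1$. By Lemma~\ref{lem:convex}, the slopes $s_t:=\ln E_{t+1}-\ln E_t$ satisfy $s_{t+1}\ge s_t+q_t$ in every inner round. Let $t_1<\dots<t_k$ be those rounds from the statement that have $s_t\ge0$. Then $s_{t_j}\ge(j-1)q$, and all slopes between $t_1$ and $t_k$ are nonnegative. Thus,
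\[
1\ge\ln E_{t_k}-\ln E_{t_1}\ge q(k-1)(k-2)/2.
\]
If $t_1<\dots<t_k$ are instead the rounds with $s_t<0$, then $s_{t_j}\le-(k-j)q$, and we get $1\ge qk(k-1)/2$ in the same way. In both cases $k\le2+\sqrt{2/q}\le 3.5/\sqrt q$.
\end{proof}

\subsection{Counting Large Steps}

We apply Lemma~\ref{lem:band} with three lower bounds on $q_t$. One of them is strong when the energy is low, and the other two are strong when it is high.

\begin{thm}\label{thm:upper}
Fix $\lambda>1$. Consider a fire sale game with post-sale prices, linear price impact, $n$ agents, and size ratio at most $K$, and let $0<\eps\le1$. For both the exact and the simplified dynamics, the number of rounds $t$ with $\norm{d^t}_\infty>\eps$ is $O(n\cdot L(n,K,\eps))$.
\end{thm}
\begin{proof}
The bound $n/\eps$ follows from monotonicity. For the other two bounds, we scale all monetary values so that $\min_iA_{ii}=1$. Let $U^*$ be the set of agents that are ever active. By \eqref{eq:update}, each of them has $w_i\le V_i(y^0)$. Therefore,
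\begin{equation}\label{eq:total}
\sum_{i\in U^*}w_i\le K\cdot\min_iA_{ii}=K.
\end{equation}
We use $K$ only through \eqref{eq:total} and $K\ge n$.

Call an agent \emph{light} if $w_i<1/(2\Lambda)$. For $\theta=1$, an active agent has $\Lambda w_i\ge A_{ii}\ge1$ and is not light. For $\theta=0$, a light agent who is active at times $t$ and $t+1$ satisfies $d_i^t/2\ge H_i^td_i^t\ge d_i^{t-1}$ by \eqref{eq:rec}. Her steps double while she is active, so they exceed $\eps$ in at most $1+\log_2(1/\eps)$ inner rounds. Since $L(n,K,\eps)\ge\eps^{-1/2}$, we can discard these rounds for all light agents, as well as all rounds that are not inner. It remains to count the inner rounds in which an agent who is not light moves by more than $\eps$. We call them \emph{large}.

Fix a phase. We have $E_t\le\Lambda M_2(t)$. H\"older's inequality and \eqref{eq:total} give $M_2(t)^3\le KM_3(t)^2$, and the Cauchy--Schwarz inequality gives $M_2(t)^2\le M_1(t)M_3(t)$. In a large round, $M_3(t)\ge\eps^3/(2\Lambda)$. Hence,
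\[
q_t=\Omega\bigl(\sqrt{E_t/K}\bigr),\qquad q_t=\Omega\bigl(E_t/M_1(t)\bigr),\qquad\text{and, if $t$ is large,}\quad q_t=\Omega(\eps^3/E_t).
\]
Let $N(X)$ be the number of large rounds of the phase with $X\le E_t<2X$. By Lemma~\ref{lem:band} and the third and first bounds,
\begin{equation}\label{eq:N12}
N(X)=O\bigl((X/\eps^3)^{1/2}\bigr)\qquad\text{and}\qquad N(X)=O\bigl((K/X)^{1/4}\bigr).
\end{equation}
Let $Y$ be the sum of $M_1(t)$ over the inner rounds of the phase, and suppose $N(X)>0$. At least half of the $N(X)$ rounds have $M_1(t)\le2Y/N(X)$ and thus $q_t=\Omega(XN(X)/Y)$. Lemma~\ref{lem:band} shows $N(X)=O(\sqrt{Y/(XN(X))})$, that is,
\begin{equation}\label{eq:N3}
N(X)=O\bigl((Y/X)^{1/3}\bigr).
\end{equation}
The values $Y$ of all phases add up to at most $K$ by \eqref{eq:total}. By concavity, their cube roots add up to $O(n^{2/3}K^{1/3})$.

Now choose a threshold $X_0>0$, and sum over all phases and all $X=2^kX_0$ with $k\in\mathbb Z$. For $k<0$, we use the first bound in \eqref{eq:N12}. For $k\ge0$, we use either the second bound or \eqref{eq:N3}. All series are geometric, so the number of large rounds is
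\[
O(n)\cdot\Bigl(\bigl(X_0/\eps^3\bigr)^{1/2}+\min\Bigl\{\bigl(K/X_0\bigr)^{1/4},\ \bigl(K/(nX_0)\bigr)^{1/3}\Bigr\}\Bigr).
\]
The choice $X_0=K^{1/3}\eps^2$ gives $O(nK^{1/6}\eps^{-1/2})$. The choice $X_0=(K/n)^{2/5}\eps^{9/5}$ gives $O(n(K/n)^{1/5}\eps^{-3/5})$.
\end{proof}

In particular, every fixed game has $O(\eps^{-1/2})$ steps larger than $\eps$, which matches Example~\ref{ex:tangent}. We can also express the result in the parameters of \citet{BHKLSW}. Let $x_{\max}$ be the maximum of the nonzero numbers in the input and their reciprocals.

\begin{cor}\label{cor:xmax}
Fix $\lambda>1$ and let $0<\eps\le1$. With post-sale prices and linear price impact, the exact dynamics reaches an $\eps$-approximate equilibrium within $\operatorname{poly}(x_{\max})\cdot\min\{n\eps^{-3/5},\,n^{7/6}\eps^{-1/2}\}$ rounds.
\end{cor}
\begin{proof}
We have $w_i\le l_i\le x_{\max}$ and $A_{ii}\ge x_{\max}^{-3}$. Thus \eqref{eq:total}, and with it the bound of Theorem~\ref{thm:upper}, holds for $K=nx_{\max}^4$. \citet[proof of Theorem~6]{BHKLSW} show that a state $y^t$ of the exact dynamics with $\norm{d^t}_\infty\le\eps'$ is a $(\operatorname{poly}(x_{\max})\cdot\eps')$-approximate equilibrium. We take $\eps'=\eps/\operatorname{poly}(x_{\max})$.
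\end{proof}

\section{Slow Fire Sales}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:upper} is tight. Our game consists of independent \emph{modules}. The core of a module is a group of large agents, the \emph{clock}, which sells at a speed of about $L^{-2}$. On its own, the clock would accelerate after about $L$ rounds. We prevent this by $P$ \emph{brakes}. A brake is an agent who runs out of assets at the right moment, so that one channel of feedback disappears. In this way, the clock keeps its pace for about $PL$ rounds. The steps of the clock may be much smaller than $\eps$, so we add \emph{relays} that magnify them by a factor $g$. The relays feed back on the clock, which needs a weight of about $g^3$ to withstand them.

\subsection{The Construction}

A module has real parameters $L$ and $g$ and an integer parameter $P$, where
\[
C_0\le g\le L\qquad\text{and}\qquad 2\le P\le L/C_0.
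\]
Here $C_0$ is a sufficiently large constant. No other constant in Sections 4.1--4.3 depends on it.

We write $f:=f_{1/4}$, $\psi:=\psi_{1/4}$, and $\bar z:=f(1)\in[\frac34,\Lambda]$. The function $\psi$ is concave on $[0,\infty)$. On $(0,\bar z)$, it is smooth with $1/\Lambda\le\psi'\le\frac43$ and $|\psi''|=O(1)$. Define
\[
F(s):=f(s)-\frac{\psi(gs/8)}{8g}\quad\text{for }s\in[0,1],\qquad\omega:=F(8\bar z/g).
\]
The function $F$ is convex with $F(0)=0$, and its slopes lie in $[\frac12,\Lambda]$. Hence $3/g\le\omega\le8\Lambda^2/g\le\frac18$.

The clock will move slowly through an interval $I=[u_P,u_0]$, which we divide into $P$ \emph{cells} by the points
\[
u_k:=\tfrac14-k\eta\quad(0\le k\le P),\qquad\text{where}\quad\eta:=\frac{\omega}{4\lceil\omega L\rceil}\in\Bigl[\frac1{8L},\frac1{4L}\Bigr].
\]
There are $J:=\lceil2P\eta/\omega\rceil\le\min\{g,P\}$ relays. Relay $j\in\{1,\dots,J\}$ has position $s_j:=u_0-(2j+1)\omega/4$. We note three properties. Both $s_j$ and $s_j+\omega$ lie in $u_0+\eta\mathbb Z$. We have $|u-s_j|\le\frac12$ for all $u\in I$. Finally, for each $u\in I$ there is a relay $j$ with
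\begin{equation}\label{eq:window}
\omega/4\le u-s_j\le3\omega/4.
\end{equation}

Let $\zeta:=10^{-4}\Lambda^{-2}$ and $W:=6\Lambda(g^3+P)/\zeta$. The clock consists of four identical agents of weight $W/4$, and $u$ denotes the average of their strategies. There is one passive agent. All other agents are \emph{followers}. They are listed in the following table, in which $y$ is the agent's own strategy and $\rho$ is the coefficient of $u$ in her input. Each relay consists of an amplifier with strategy $\ya$, a mover with strategy $\ymv$, and a balancer.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
Follower & Weight & $\rho$ & Input\\\hline
funnel & $W/200$ & $1$ & $y/4+\bar z+(u-u_0)$\\
amplifier of relay $j$ & $g^2$ & $1$ & $y/4+(u-s_j)+\ymv/(8g)$\\
mover of relay $j$ & $1$ & $0$ & $y/4+g\ya/8$\\
balancer of relay $j$ & $2\Lambda g^2$ & $1$ & $y/4+\bar z+(u-s_j)$\\
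brake at $u_k$ of strength $\sigma\ge0$ & $\max\{1,\sigma\}$ & $\min\{1,\sqrt\sigma\}$ & $y/4+\rho\,(u-u_k)$
\end{tabular}
\end{center}
There is one funnel, who serves to bring the clock quickly from $1$ to $u_0$. For $k=1,\dots,P-1$, there is a brake of strength $\sigma_k$ at $u_k$. One more brake, the \emph{delay brake}, is placed at $u_1$ and has strength $\sigma_0$. Every clock agent has the input
\begin{equation}\label{eq:clock}
z_{\mathrm c}=\beta+\mu u+\frac1W\sum_{i\text{ follower}}w_i\rho_iy_i.
\end{equation}
We choose $\beta$, $\mu$, and the strengths in Lemma~\ref{lem:calibrate}. In Lemma~\ref{lem:assets}, we give assets that produce these inputs.

\subsection{Static Responses and Calibration}

Let $\xi$ be the vector of the followers' strategies. We measure it in the maximum norm, with the coordinates of the movers divided by $g$. Each follower applies \eqref{eq:psi} with $\kappa=\theta/4$. This defines a map $\xi\mapsto\Gamma_u(\xi)$ that is monotone in $\xi$ and in $u$. By the table, its Lipschitz constant is at most $(\frac38-\kappa)/(1-\kappa)\le\frac12$ in $\xi$ and at most $2$ in $u$. Hence, $\Gamma_u$ has a unique fixed point $\xi^*(u)$, the \emph{static response}, which is non-decreasing and $4$-Lipschitz in $u$.

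An agent is at a fixed point of \eqref{eq:psi} if and only if $z_i=h(y_i)$, or $y_i=0$ and $z_i\le0$, or $y_i=1$ and $z_i\ge h(1)$. This condition does not involve $\kappa$, so we may compute $\xi^*$ with $\kappa=\frac14$. We call $w_i\rho_i\xi_i^*(u)$ the \emph{feedback} of follower $i$, and we define the \emph{shortfall} of the clock as
\[
S(u):=h(u)-\beta-\mu u-\frac1W\sum_{i\text{ follower}}w_i\rho_i\xi_i^*(u).
\]

The static response of the funnel is $\psi(\bar z+u-u_0)$. A brake at $u_k$ with strength $\sigma$ and weight $w$ has feedback $b_\sigma(u-u_k)$, where $b_\sigma(v):=w\rho\,\psi(\rho v)$. This function is continuous in $\sigma$ and vanishes for $v\le0$. On $[0,\frac12]$ it is concave, and since $w\rho^2=\sigma$, it has slope at least $\sigma/\Lambda$ and $|b_\sigma''|=O(\sigma)$ there.

Now consider relay $j$, and let $v=u-s_j\in[-\frac12,\frac12]$. The static responses of the amplifier and the mover solve $\ya=\psi(v+\ymv/(8g))$ and $\ymv=\psi(g\ya/8)$. They are therefore
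\begin{equation}\label{eq:relay}
\ya^*=F^{-1}(\max\{v,0\}),\qquad\ymv^*=\psi(g\ya^*/8).
\end{equation}
Thus, the mover sells her entire portfolio while $v$ falls from $\omega$ to $0$. The total feedback of the relay is $g^2R(v)$, where
\[
R(v):=F^{-1}(\max\{v,0\})+2\Lambda\,\psi(\bar z+v).
\]
The second term comes from the balancer. She starts selling when the amplifier stops, which makes $R$ concave.

\begin{lem}\label{lem:relay}
On $[-\frac12,\frac12]$, the function $R$ is concave with slopes in $[0,3\Lambda]$. It is smooth except at $0$ and $\omega$. We have $|R''|=O(g)$ on $(0,\omega)$ and $|R''|=O(1)$ outside $[0,\omega]$.
\end{lem}
\begin{proof}
For $v<0$, only the second term varies. It is concave, has slope in $[2,3\Lambda]$, and has bounded second derivative. For $v>0$, only the first term varies. It is concave with slope in $(0,2]$, because $F$ is convex with slopes in $[\frac12,\Lambda]$. So $R$ is also concave across $0$. Finally, $(F^{-1})''(F(s))=-F''(s)/F'(s)^3$, and $F''$ is $O(g)$ on $(0,8\bar z/g)$ and $O(1)$ on $(8\bar z/g,1)$.
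\end{proof}

We now tune the brakes so that the shortfall is almost constant on $I$.

\begin{lem}\label{lem:calibrate}
There are $\beta$, $\mu$, strengths $\sigma_1,\dots,\sigma_{P-1}$, and numbers $\delta=\Theta(L^{-2})$ and $\bar\sigma>0$ such that the following hold for all $\sigma_0\in[0,\bar\sigma]$.
\begin{enumerate}[label=(\roman*)]
\item We have $0.9\le\mu\le2$ and $|\beta|\le\frac12$. The followers have total weight at most $W/100$.
\item We have $S\le2\delta$ on $I$ and $S\ge\delta$ on $[u_P,u_1]$.
\item If $\sigma_0=0$, then $S(u)\ge\delta+\max\{u-u_0,0\}/(400\Lambda)$ for all $u\in[u_P,1]$.
\item If $\sigma_0=\bar\sigma$, then $S(u_0)\le0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $u\in I$, let
\[
G(u):=\Bigl(h(u)-\frac{\psi(\bar z+u-u_0)}{200}\Bigr)-\frac{g^2}W\sum_{j=1}^JR(u-s_j).
\]
By Lemma~\ref{lem:relay}, $G$ is convex, and it is smooth inside every cell. Each point lies in at most two of the intervals $(s_j,s_j+\omega)$, and $J\le g$. Hence $G''=O(1+g^3/W)=O(1)$ inside every cell. Let $\mu_0$ be the left derivative at $u_0$ of the term in parentheses. Then
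\begin{equation}\label{eq:mu}
0.99\le\mu_0\le h'(u_0)-\frac1{200\Lambda}\le2.
\end{equation}
The slope of this term varies over $I$ by $O(P\eta)=O(1/C_0)$, which is at most $\zeta/2$. The subtracted relay term has slopes in $[0,3\Lambda g^3/W]\subseteq[0,\zeta/2]$. Thus, all slopes of $G$ lie in $[\mu_0-\zeta,\mu_0]$.

Let $\mu$ be the slope of the chord of $G$ over $[u_P,u_{P-1}]$, and let $G_P(u):=G(u)-\mu u$. For $k=P-1,\dots,1$, we choose $\sigma_k$ and set
\[
G_k(u):=G_{k+1}(u)-b_{\sigma_k}(u-u_k)/W.
\]
We maintain the invariant that $G_k$ is convex on $[u_k,u_0]$ and $G_k(u_k)=G_k(u_{k-1})$. It holds for $k=P$. If it holds for $k+1$, then convexity gives $G_{k+1}(u_{k-1})\ge G_{k+1}(u_k)$. The value $b_\sigma(\eta)$ is continuous in $\sigma$, zero for $\sigma=0$, and unbounded. So some $\sigma_k\ge0$ achieves $G_k(u_{k-1})=G_k(u_k)$. Convexity on $[u_k,u_0]$ is preserved, since the subtracted function is concave there.

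The brake at $u_k$ changes nothing to the left of $u_k$. Therefore, $G_1$ has the same value at all points $u_0,\dots,u_P$. Its chord over $[u_1,u_0]$ has slope $0$, and this slope is at most $\mu_0-\mu-\sum_{k\ge1}\sigma_k/(\Lambda W)$. It follows that
\[
\sum_{k\ge1}\sigma_k\le\Lambda\zeta W.
\]
Consequently, there is a constant $D\ge1$ with $0\le G_1''\le D$ inside every cell. With $\delta:=D\eta^2$, we obtain $G_1(u_0)-\delta\le G_1\le G_1(u_0)$ on $I$. Let $\beta:=G_1(u_0)-2\delta$. Then, for $u\in I$,
\[
S(u)=\bigl(G_1(u)-\beta\bigr)-b_{\sigma_0}(u-u_1)/W\qquad\text{and}\qquad\delta\le G_1(u)-\beta\le2\delta.
\]
This proves (ii), and (iii) for $u\in I$. It also proves (iv) for $\bar\sigma:=2\Lambda\delta W/\eta$. Note that $\bar\sigma=O(W/L)$, so $\bar\sigma\le\zeta W$.

The relays have total weight at most $4\Lambda g^3$, and the brakes at most $P+(\Lambda+1)\zeta W$. Together, this is at most $3\Lambda\zeta W\le W/(1600\Lambda)$. Adding the funnel gives the weight bound in (i). The bounds on $\mu$ follow from \eqref{eq:mu}. The number $\beta$ differs from $h(\frac14)-\mu/4$ by at most $\frac1{100}+2\delta$, and $\frac14\le h(\frac14)\le\frac13$. Hence $|\beta|\le\frac12$.

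Finally, let $u\ge u_0$. In this range the response of the funnel is constant. The responses of all other followers with $\rho_i>0$ are $4$-Lipschitz. By \eqref{eq:mu},
\[
S(u)-S(u_0)\ge\Bigl(h'(u_0)-\mu-\frac4{1600\Lambda}\Bigr)(u-u_0)\ge\frac{u-u_0}{400\Lambda}.
\]
This completes the proof of (iii).
\end{proof}

\begin{lem}\label{lem:assets}
For every $\sigma_0\in[0,\bar\sigma]$, there is a game in standard form with the prescribed weights and inputs. It has $O(P)$ agents and market value $O(g^3+P)$, and $A_{ii}\ge\frac14$ for all $i$.
\end{lem}
\begin{proof}
Let $\one_i$ be the unit vector of agent $i$, let $\one_{\mathrm c}$ be the average of the four unit vectors of the clock, and let $\one_0$ belong to the passive agent. We first create the following assets:
\begin{itemize}
\item $\sqrt{w_i}\,(\one_i/4+4\rho_i\one_{\mathrm c})$ for every follower $i$ who is not a mover;
\item $(g\one_{\mathrm a}+\one_{\mathrm m})/\sqrt8$ for the amplifier and the mover of every relay.
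\end{itemize}
An asset of the first kind adds $w_i(y_i/16+\rho_iu)$ to $V_i$. It adds $(w_i\rho_iy_i+16w_i\rho_i^2u)/4$ to the portfolio value of each clock agent. An asset of the second kind adds $(g^2\ya+g\ymv)/8$ for the amplifier and $(g\ya+\ymv)/8$ for the mover. This produces exactly the prescribed interactions among followers and between followers and the clock.

Follower $i$ needs $V_i=w_i(\lambda+z_i)$. The missing part has the form $\gamma y_i+\gamma'$. Here $w_i/16\le\gamma\le w_i/4$, and $0<\gamma'=O(w_i)$ because the constant term of her input lies in $[-\frac14,\Lambda+1]$. We supply it by the asset $\sqrt\gamma\,\one_i+(\gamma'/\sqrt\gamma)\one_0$, whose price is $O(w_i)$. Each clock agent still misses $(\gamma u+\gamma')/4$, where now $\gamma=\mu W-16\sum_iw_i\rho_i^2$ and $\gamma'=(\lambda+\beta)W$. Both are positive and $\Theta(W)$ by Lemma~\ref{lem:calibrate}(i). We add the asset $\sqrt\gamma\,\one_{\mathrm c}+(\gamma'/\sqrt\gamma)\one_0$. Finally, we add the asset $\one_0$.

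The market value is $O(W)$, and there are $6+3J+P$ agents. Followers have $A_{ii}=w_i/4\ge\frac14$. Clock agents have $A_{ii}=\mu W/16\in[\frac14,w_i/2]$, and the passive agent has $A_{ii}\ge1$.
\end{proof}

\subsection{Dynamics of a Module}

The next proposition shows that a module produces large steps for $\Omega(PL)$ consecutive rounds. The delay brake lets us decide when they begin.

\begin{prop}\label{prop:module}
There are constants $c_1,C_1>0$ with the following property. Fix $\theta\in\{0,1\}$, and let $\tau$ be an integer with $\tau=0$ or $\tau\ge C_1L$. Then there is a $\sigma_0\in[0,\bar\sigma]$ such that
\[
\norm{d^t}_\infty\ge c_1g/L^2\qquad\text{whenever}\quad\tau+C_1\log L\le t\le\tau+c_1PL.
\]
\end{prop}
\begin{proof}
By symmetry, all clock agents play the same strategy $u^t$. Let $\Delta_t:=u^t-u^{t+1}$, and let $r_t:=\norm{\xi^t-\xi^*(u^t)}\le1$ be the lag of the followers. We proceed in four steps.

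\medskip\noindent\emph{Step 1: Basic inequalities.}
Since $\Gamma_u$ contracts by $\frac12$ and $\xi^*$ is $4$-Lipschitz,
\begin{equation}\label{eq:lag}
r_{t+1}\le r_t/2+4\Delta_t.
\end{equation}
We have $\Gamma_{u^t}(\xi^t)=\xi^{t+1}\le\xi^t$. Iterating the monotone contraction $\Gamma_{u^t}$ shows that $\xi^t\ge\xi^*(u^t)$.

Suppose that $u^t\ge u_P$, and let $\bar u:=\min\{u^t,u_0\}\in I$. Then the state at time $t$ dominates the state $(\bar u,\xi^*(\bar u))$. From the latter, the clock would move to $\psi_\kappa(f_\kappa(\bar u)-S(\bar u))$, where $\kappa=\theta\mu/4$. By monotonicity and Lemma~\ref{lem:calibrate}(ii),
\begin{equation}\label{eq:slow}
u^{t+1}\ge\bar u-2\max\{S(\bar u),0\}\ge\bar u-4\delta>0.
\end{equation}
By \eqref{eq:clock} and Lemma~\ref{lem:calibrate}(i), and since movers have $\rho=0$, we have $z_{\mathrm c}(y^t)\le h(u^t)-S(u^t)+r_t/100$. As $u^{t+1}>0$, the update \eqref{eq:psi} gives $f_\kappa(u^{t+1})\le f_\kappa(u^t)-S(u^t)+r_t/100$. Hence,
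\begin{equation}\label{eq:fast}
\Lambda\Delta_t\ge S(u^t)-r_t/100.
\end{equation}

\medskip\noindent\emph{Step 2: The clock runs steadily.}
Call a time $t_0$ a \emph{start} if $u^{t_0}=u_1$, or if $\sigma_0=0$ and $u^{t_0}\in[u_1,u_0]$. Let $t_0$ be a start, and consider the times $t\ge t_0$ with $u^t\ge u_P$. At each of them, $S(u^t)\ge\delta$ by Lemma~\ref{lem:calibrate}, and $\Delta_t\le4\delta$ by \eqref{eq:slow}. By \eqref{eq:lag}, we get $r_t\le2^{t_0-t}+32\delta$. Together with \eqref{eq:fast}, this shows
\begin{equation}\label{eq:steady}
r_t\le33\delta\quad\text{and}\quad\frac\delta{2\Lambda}\le\Delta_t\le4\delta\qquad\text{if }t\ge t_0+\log_2(1/\delta)\text{ and }u^t\ge u_P.
\end{equation}
Moreover, $u^t\ge u_P$ holds for all $t\le t_0+(P-1)\eta/(4\delta)=t_0+\Omega(PL)$.

\medskip\noindent\emph{Step 3: Some mover is fast.}
Suppose that \eqref{eq:steady} applies at the times $t,\dots,t+3$. Choose a relay that satisfies \eqref{eq:window} for $u=u^t$. By \eqref{eq:relay}, the static response of its amplifier to $u^t$ lies in $(0,8\bar z/g)$, at distance at least $\omega/(4\Lambda)=\Omega(1/g)$ from both ends. The static response of its mover therefore has distance $\Omega(1)$ from $0$ and $1$. For $t'\in\{t,\dots,t+3\}$, we have $\norm{\xi^{t'}-\xi^*(u^t)}\le33\delta+4\cdot12\delta$. So the amplifier deviates from her static response by $O(\delta)$, and the mover by $O(g\delta)$. Since $g\delta=O(1/L)$, both agents are active at all four times.

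We can thus apply \eqref{eq:rec}, which gives $\Lambda w_id_i^{s+1}\ge(Bd^s)_i$, to the amplifier with $s=t$ and to the mover with $s=t+1$. All terms of $Bd^s$ are nonnegative. Keeping only those of the clock and of the amplifier, respectively, we obtain
\[
d_{\mathrm a}^{t+1}\ge\frac{\Delta_t}\Lambda,\qquad d_{\mathrm m}^{t+2}\ge\frac{g\,d_{\mathrm a}^{t+1}}{8\Lambda}\ge\frac{g\delta}{16\Lambda^3}.
\]
Hence, after a start $t_0$, all steps from round $t_0+O(\log L)$ to round $t_0+\Omega(PL)$ have size $\Omega(g/L^2)$.

\medskip\noindent\emph{Step 4: Choosing the start.}
First, let $\sigma_0=0$, and put $Z_t:=u^t-u_0+r_t/8+\delta$. As long as $u^t>u_0$, inequalities \eqref{eq:lag} and \eqref{eq:fast} and Lemma~\ref{lem:calibrate}(iii) give
\[
Z_t-Z_{t+1}\ge\frac{\Delta_t}2+\frac{r_t}{16}\ge\frac{S(u^t)}{2\Lambda}+\frac{r_t}{20}=\Omega(Z_t).
\]
We have $Z_0\le2$, and $Z_t\ge\delta$ as long as $u^t>u_0$. So the first time $t_0$ with $u^{t_0}\le u_0$ is $O(\log L)$. By \eqref{eq:slow}, $u^{t_0}\ge u_0-4\delta\ge u_1$. Thus $t_0$ is a start, which settles the case $\tau=0$.

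Now let $\tau\ge C_1L$. For $\sigma_0=0$, \eqref{eq:steady} shows that the clock passes $u_1$ within $O(\log L+\eta/\delta)=O(L)$ rounds. Hence $u^\tau\le u_1$ if $C_1$ is large enough. For $\sigma_0=\bar\sigma$, Lemma~\ref{lem:calibrate}(iv) and \eqref{eq:slow} show by induction that $u^t\ge u_0$ for all $t$. The inputs depend continuously on $\sigma_0$, and the values $\kappa$ do not depend on it. By \eqref{eq:psi}, $u^\tau$ is therefore continuous in $\sigma_0$. So some $\sigma_0\in[0,\bar\sigma]$ gives $u^\tau=u_1$, and then $\tau$ is a start.
\end{proof}

\subsection{Combining Modules}

Games on disjoint sets of agents and assets evolve independently. We can therefore place several modules side by side and schedule them one after another.

\begin{thm}\label{thm:lower}
For every $\lambda>1$, there are constants $n_0,\eps_0,c>0$ with the following property. Let $n\ge n_0$, $K\ge8n$, and $0<\eps\le\eps_0$. Then there is a fire sale game with post-sale prices, linear price impact, $n$ agents, and size ratio at most $K$ such that, for both the exact and the simplified dynamics and all $t\le c\,n\cdot L(n,K,\eps)$, we have $\norm{d^t}_\infty>\eps$ and $y^t$ is not an $\eps$-approximate equilibrium.
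\end{thm}
\begin{proof}
We first prove the statement up to constant factors. Let $n\ge2$ and $K\ge n$, let $\eps$ be sufficiently small, and fix $\theta$. Put $L:=L(n,K,\eps)$. Then $\eps^{-1/2}\le L\le\eps^{-1}$, so $L$ is as large as we wish. Let
\[
g:=\max\{C_0,\eps L^2\},\qquad P:=\min\{n,\lfloor L/C_0\rfloor\},\qquad k:=\lceil n/P\rceil,\qquad T:=\lfloor c_1PL/2\rfloor.
\]
These are admissible parameters for a module. We take $k$ modules and apply Proposition~\ref{prop:module} to them with $\tau=0,T,\dots,(k-1)T$. This is allowed, because $k\ge2$ implies $P=\lfloor L/C_0\rfloor$ and hence $T\ge C_1L$. In any case $T\ge C_1\log L$, so the time intervals of the modules cover all rounds from $C_1\log L$ to $kT=\Omega(nL)$. Each of these rounds has a step of size at least $c_1g/L^2\ge c_1\eps$. We add the game from Example~\ref{ex:tangent}. In the first $C_1\log L\le C_1\log(1/\eps)$ rounds, its steps have size $\Omega(\log^{-2}(1/\eps))\ge c_1\eps$.

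By Lemma~\ref{lem:assets}, the combined game has $O(kP)=O(n)$ agents and $A_{ii}\ge\frac14$ for all $i$. Since $k=O(1+n/L)$, its market value is
\[
O\bigl(k(g^3+P)\bigr)=O\bigl(n+\eps^3L^6+n\eps^3L^5\bigr)=O(K),
\]
where we used the second and third terms of \eqref{eq:L}. We carry out this construction for $\theta=0$ and for $\theta=1$ and take the union. For some constant $C_2$, the result is a game in standard form with at most $C_2n$ agents and market value at most $C_2K$. The first $\Omega(nL)$ steps of both dynamics have size at least $c_1\eps$.

Now let $n,K,\eps$ be as in the theorem. We apply the above to $n'=\lfloor n/C_2\rfloor$, $K'=K/(8C_2)\ge n'$, and $\eps'=C_3\eps$. For a large constant $C_3$, a step of size $c_1\eps'$ exceeds $\eps$, and by Proposition~\ref{prop:standard} it cannot start from an $\eps$-approximate equilibrium. Moreover, $n'L(n',K',\eps')=\Omega(nL(n,K,\eps))$. To obtain exactly $n$ agents, we add passive agents who each own a separate asset of price $1$. The market value is then at most $K/8+n\le K/4$, so the size ratio is at most $K$.
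\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the worst case.

\begin{cor}
Fix $\lambda>1$, and let $n\ge n_0$, $K\ge8n$, and $0<\eps\le\eps_0$. Consider the games with post-sale prices, linear price impact, $n$ agents, and size ratio at most $K$. For either dynamics, the worst-case number of rounds before the first step of size at most $\eps$ is $\Theta(n\cdot L(n,K,\eps))$. Without a bound on the size ratio, it is $\Theta(n/\eps)$.
\end{cor}

\section{Discussion and Conclusions}

For post-sale prices, linear price impact, and a fixed leverage cap, we have determined the worst-case duration of a fire sale up to constant factors. The bound $n/\eps$ of \citet{BHKLSW} is attained, but only if the size ratio is at least of order $\max\{\eps^{-3},n\eps^{-2}\}$. In our slow games, large agents deleverage almost imperceptibly, while small agents liquidate one after another at a visible pace. The symmetry of overlapping portfolios limits this effect, because a small agent who reacts strongly to a large one also feeds back on her.

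Several questions remain open. Our games use $\Theta(n)$ assets, and their value of $x_{\max}$ is not bounded. It would be interesting to find the worst case for a constant number of assets, and to decide whether the joint dependence on $n$ and $\eps$ in Corollary~\ref{cor:xmax} is optimal for bounded $x_{\max}$. Our upper bound concerns the size of the steps and does not control the distance to the exact equilibrium. Finally, Lemma~\ref{lem:convex} relies on concurrent updates and on a constant overlap matrix. We do not know whether similar bounds hold for sequential updates or for nonlinear price impact.

\begin{thebibliography}{99}

\bibitem[Bertschinger et~al.(2022)]{BHKLSW}
N.~Bertschinger, M.~Hoefer, S.~Krogmann, P.~Lenzner, S.~Schuldenzucker, and L.~Wilhelmi.
Equilibria and convergence in fire sale games. arXiv:2206.14429, 2022.

\bibitem[Besting et~al.(2026)]{BHH26}
L.~Besting, M.~Hoefer, and L.~Huth.
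Computing Tarski fixed points in financial networks. arXiv:2602.16387, 2026.

\bibitem[Braouezec and Kiani(2023)]{BK23}
Y.~Braouezec and K.~Kiani.
A generalized Nash equilibrium problem arising in banking regulation: An existence result with Tarski's theorem. \emph{Operations Research Letters}, 51, 2023.

\bibitem[Capponi and Larsson(2015)]{CL15}
A.~Capponi and M.~Larsson.
Price contagion through balance sheet linkages. \emph{Review of Asset Pricing Studies}, 5(2), 2015.

\bibitem[Cont and Schaanning(2017)]{CS17}
R.~Cont and E.~Schaanning.
Fire sales, indirect contagion and systemic stress testing. Norges Bank Working Paper 2/2017.

\bibitem[Eisenberg and Noe(2001)]{EN01}
L.~Eisenberg and T.~H. Noe.
Systemic risk in financial systems. \emph{Management Science}, 47(2), 2001.

\bibitem[Esparza et~al.(2010)]{EKL10}
J.~Esparza, S.~Kiefer, and M.~Luttenberger.
Computing the least fixed point of positive polynomial systems. \emph{SIAM Journal on Computing}, 39(6), 2010.

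\bibitem[Etessami and Yannakakis(2009)]{EY09}
K.~Etessami and M.~Yannakakis.
Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \emph{Journal of the ACM}, 56(1), 2009.

\bibitem[Feinstein and El-Masri(2017)]{FE17}
Z.~Feinstein and F.~El-Masri.
The effects of leverage requirements and fire sales on financial contagion via asset liquidation strategies in financial networks. \emph{Statistics \& Risk Modeling}, 34, 2017.

\bibitem[Greenwood et~al.(2015)]{GLT15}
R.~Greenwood, A.~Landier, and D.~Thesmar.
Vulnerable banks. \emph{Journal of Financial Economics}, 115(3), 2015.

\bibitem[Kaykobad(1987)]{K87}
M.~Kaykobad.
On nonnegative factorization of matrices. \emph{Linear Algebra and its Applications}, 96, 1987.

\bibitem[Khandani and Lo(2011)]{KL11}
A.~E. Khandani and A.~W. Lo.
What happened to the quants in August 2007? Evidence from factors and transactions data. \emph{Journal of Financial Markets}, 14(1), 2011.

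\bibitem[Pomeau and Manneville(1980)]{PM80}
Y.~Pomeau and P.~Manneville.
Intermittent transition to turbulence in dissipative dynamical systems. \emph{Communications in Mathematical Physics}, 74, 1980.

\end{thebibliography}

\end{document}
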